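# Bandit Multiclass Classification When Errors Are Counted but Not Stored

Claude

*Autonomous unpublished manuscript*

**Abstract.** The note [1] proves a mistake lower bound for algorithms that do not update after an error, and leaves open algorithms that count their errors. We study all algorithms that may remember everything except the feature vectors they misclassified. For $K$ classes that are linearly separable with margin $\gamma\le 1/48$ in the unit ball of $\mathbb R^d$, $d\ge3$, their optimal expected number of mistakes over an unbounded horizon lies between
$$\tfrac1{80}(12\gamma)^{-(d-2)/4}\qquad\text{and}\qquad K^5(C/\gamma)^{(d-2)/4},$$
where $C$ is an absolute constant. The lower bound holds for i.i.d. data. The upper bound holds against adaptive adversaries, with no claim on running time. For fixed $K$, the optimum is $\Theta(\log(1/\gamma))$ when $d=2$, and $\Theta(\min\{T,\sqrt T/\gamma\})$ over $T$ rounds when $d\ge\gamma^{-2}\log_2(2T)$. For realizable data from any finite class $\mathcal H$ with $|\mathcal H|\ge2$, it lies between $\sqrt s/60$ and $16K\sqrt s\ln|\mathcal H|$, where $s$ is a version of the star number.

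## 1 A Mistake Lower Bound for Algorithms That Count Their Errors

This section strengthens the lower bound $\Omega(\min\{\sqrt T,1/\sqrt V\})$ of [1], in which $V$ bounds the volume of undetermined points that one example can use up. That bound concerns algorithms whose state is unchanged by an error. Beygelzimer et al. [2, Theorem 24] call them *ignorant* and obtain an explicit bound of order $(c/\gamma)^{(d-2)/4}$ for a constant $c$. Both arguments repeat a misclassified point until it is guessed correctly. As [1] observes, an algorithm that notices a run of errors escapes this adversary.

In round $t$ the learner sees $x_t$, predicts $\tilde y_t\in[K]$ with $K\ge2$, and is told whether $\tilde y_t=y_t$. An adaptive adversary may choose $(x_t,y_t)$ using everything that happened in earlier rounds. We write $M_t$ for the number of mistakes in the first $t$ rounds.

**Assumption 1 (counting algorithm).** *Let the record of round $t$ be $R_t=(x_t,\tilde y_t)$ if $\tilde y_t=y_t$, and $R_t=(\bot,\tilde y_t)$ otherwise. The prediction is a function $\tilde y_t=F_t(\omega,R_1,\dots,R_{t-1},x_t)$, where $\omega$ is a private random seed.*

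Such an algorithm knows the time, its past coin flips and predictions, and which predictions were wrong. Ignorant algorithms and algorithms that count consecutive errors are special cases.

**Assumption 2 (margin $\gamma\in(0,1]$).** *All $x_t\in\mathbb R^d$ have $\|x_t\|\le1$. There are $w_1,\dots,w_K$ with $\sum_i\|w_i\|^2\le1$ such that $\langle w_{y_t}-w_i,x_t\rangle\ge\gamma$ for all $t$ and all $i\ne y_t$.*

**Definition 1 (star).** *A star of size $n$ consists of points $x^1,\dots,x^n$, a label $c$, and classifiers $h_1,\dots,h_n$ such that $h_i(x^j)\neq c$ if and only if $i=j$.*

This is the notion of Hanneke and Yang [7], with a constant labeling as the center. Given a star, the adversary hides one of its points among the others.

**Algorithm 1: Adversary's strategy**

> **Input:** a star of size $n$ and an integer $1\le m\le n/4$.
>
> Set $\beta=1/(10\sqrt m)$ and draw $I\sim\mathrm{unif}([n])$.
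>
> **for** $t=1,2,\dots$ **do**
> 1. Draw $b_t\sim\mathrm{Bernoulli}(\beta)$ and $J_t\sim\mathrm{unif}([n])$ independently.
> 2. Let $x_t=x^I$ if $b_t=1$, and $x_t=x^{J_t}$ otherwise. Let $y_t=h_I(x_t)$.

**Lemma 2.** *Against Algorithm 1, every counting algorithm has $\mathbb E[M_m]\ge\sqrt m/20$.*

*Proof.* Fix $\omega$. We compare the real run with a reference run that does not depend on $I$. If $b_t=1$, the reference run receives the record $(\bot,c)$. If $b_t=0$, it receives the record produced by the example $(x^{J_t},c)$.

Let $A_t$ be the set of $j$ such that the reference run would not predict $c$ on $x^j$ in round $t$. Put $a_t=|A_t|/n$ and
$$\Gamma_t=\{J_1,\dots,J_t\}\cup\bigcup_{r\le t:\ b_r=1}A_r .$$
By induction, if $I\notin\Gamma_t$, the two runs have the same first $t$ records.

Condition on $(b_r,J_r)_{r<t}$ and suppose $|\Gamma_{t-1}|\le n/2$. The index $I$ is still uniform. The real run errs in round $t$ on each of two disjoint events:

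- $b_t=1$ and $I\notin\Gamma_{t-1}\cup A_t$;
- $b_t=0$, $J_t\in A_t$ and $I\notin\Gamma_{t-1}\cup\{J_t\}$.

Since $n\ge4$ and $\beta\le1/10$, the conditional probability of an error is at least
$$\beta\Big(\frac12-a_t\Big)+(1-\beta)\frac{a_t}4\ \ge\ \frac\beta2+\frac{a_t}8 .$$

Let $\tau$ be the first $t\le m$ with $|\Gamma_t|>n/2$, or $m$ if there is none. Let $q=\Pr[|\Gamma_m|>n/2]$. On that event, $\sum_{t\le\tau}b_ta_t\ge\frac12-\frac mn\ge\frac14$. Both $a_t$ and the event $\{t\le\tau\}$ are determined before $b_t$ is drawn, so $\beta\,\mathbb E\sum_{t\le\tau}a_t\ge q/4$. Hence
$$\mathbb E[M_m]\ge\mathbb E\sum_{t\le\tau}\Big(\frac\beta2+\frac{a_t}8\Big)\ge(1-q)\frac{\beta m}2+\frac q{32\beta}\ge\frac{\sqrt m}{20}.\qquad\square$$

**Theorem 3.** *Let $L\le T$ be a positive integer with $d_0=\lfloor d/L\rfloor\ge3$ and $48\gamma\sqrt L\le1$. For every counting algorithm there is a distribution satisfying Assumption 2 such that, on i.i.d. examples from it,*
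$$\mathbb E[M_T]\ \ge\ \frac1{80}\min\Big\{\sqrt{LT},\ L\big(12\gamma\sqrt L\big)^{-(d_0-2)/4}\Big\}.$$
*In particular, for $d\ge3$ and $\gamma\le1/48$, the choice $L=1$ gives $\frac1{80}\min\{\sqrt T,(12\gamma)^{-(d-2)/4}\}$.*

*Proof.* Put $\delta=(12\gamma\sqrt L)^{1/2}\le\frac12$. Let $z_1,\dots,z_n$ be a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^{d_0-1}$. The fraction of the sphere within distance $\delta$ of one of its points is at most
$$\frac{\int_0^\delta r^{d_0-3}(1-r^2)^{-1/2}\,dr}{2\int_0^1r^{d_0-3}(1-r^2)^{-1/2}\,dr}\le\frac{\delta^{d_0-2}}2 .$$
Thus $n\ge2\delta^{-(d_0-2)}\ge4$. Define $x^j=(1,z_j)/\sqrt2$ and $u^j=(\delta^2/4-1,\,z_j)$. Then
$$\langle u^i,x^i\rangle=\frac{\delta^2}{4\sqrt2},\qquad\langle u^i,x^j\rangle\le-\frac{\delta^2}{4\sqrt2}\quad(j\ne i).$$
Let $h_i$ predict $2$ where $\langle u^i,\cdot\rangle>0$, and $1$ elsewhere. This is a star with $c=1$.

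Place a copy of the star in each of $L$ disjoint blocks of coordinates. Run an independent copy of Algorithm 1 in each block, with hidden indices $I_1,\dots,I_L$ and
$$m=\lfloor\min\{T/L,\,n/4\}\rfloor\ge\tfrac14\min\{T/L,\,\delta^{-(d_0-2)}\}.$$
Each round takes its example from a uniformly random block. Given the hidden indices, the examples are i.i.d.

Let $u=L^{-1/2}(u^{I_1},\dots,u^{I_L})$, padded with zeros, so that $\|u\|^2\le2$. Take $w_2=-w_1=u/2$ and $w_i=0$ for $i>2$. These vectors satisfy Assumption 2, because $\delta^2/(8\sqrt{2L})\ge\gamma$.

Fix a block. It is visited at least $m$ times with probability at least $\frac12$, since a binomial variable has a median at least the floor of its mean. Condition on the sequence of blocks and on all examples in the other blocks. The learner then acts on the fixed block as a counting algorithm, because the records of the other rounds can be recomputed from $\omega$ and the records of this block. Applying Lemma 2 and summing over blocks gives $\mathbb E[M_T]\ge L\sqrt m/40$. Some value of the hidden indices attains at least this average. $\square$

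**Corollary 4.** *Fix $K$. Let $\gamma\le1/48$ and $d\ge\gamma^{-2}\log_2(2T)$. Under Assumption 2, the minimax value of $\mathbb E[M_T]$ over counting algorithms is $\Theta(\min\{T,\sqrt T/\gamma\})$.*

*Proof.* Take $L=\min\{T,\lfloor(48\gamma)^{-2}\rfloor\}$. Then $d/L\ge3+\log_2T$, so the minimum in Theorem 3 equals $\sqrt{LT}$.

For the upper bound we may assume $\epsilon=\sqrt{K/T}/\gamma\le1$. Follow the multiclass Perceptron, but guess uniformly with probability $\epsilon$, as the Banditron does [9]. Update only when a correct guess differs from the Perceptron's prediction. There are at most $2/\gamma^2$ updates by the Perceptron bound (see [2]). Each round in which the Perceptron is wrong produces an update with probability $\epsilon/K$. So $\mathbb E[M_T]\le\epsilon T+2K/(\epsilon\gamma^2)=3\sqrt{KT}/\gamma$. $\square$

**Discussion.** The sphere packing and the exponent $(d-2)/4$ are those of [2]. A similar square-root trade-off appears in apple tasting [8]. Theorem 3 extends the bound to all counting algorithms, replaces the adaptive adversary by a fixed distribution, and improves $\sqrt T$ to $\min\{T,\sqrt T/\gamma\}$ in high dimension. It does not cover the Banditron itself, which uses $x_t$ after an error.

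## 2 Snapshot Algorithm: Matching the Lower Bound

We now show that the exponent $(d-2)/4$ is exact for counting algorithms when $d\ge3$, with no logarithmic loss. The algorithm uses its mistake count as a clock. At set times on this clock it takes a snapshot of the version space. It then explores on behalf of separators whose neighborhood has barely shrunk since the snapshot.

Put $D=d-1$ and $\rho=\gamma/2$. In this section balls $B(u,r)$ are $D$-dimensional, and $|\cdot|$ is $D$-dimensional volume, scaled so that the unit ball has volume $1$.

Let $\mathcal N$ be a maximal $1$-separated set of unit vectors in $\mathbb R^d$. It has at most $3^d$ elements, and every unit vector has inner product at least $\frac12$ with one of them. For a pair of labels $p=\{i,j\}$ with $i<j$, put $\sigma_p(i)=1$ and $\sigma_p(j)=-1$.

**Definition 5 (version spaces).** *For $e\in\mathcal N$, let $V_t^{p,e}$ be the set of $u$ with $\langle u,e\rangle=1$ and $\|u-e\|\le3$ such that $\sigma_p(y_r)\langle u,x_r\rangle\ge0$ for every correctly predicted round $r<t$ with $y_r\in p$. For $y\in p$, put*
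$$Z_t^p=\sum_e|V_t^{p,e}|,\qquad q_t^p(y)=\frac1{Z_t^p}\sum_e\big|\{u\in V_t^{p,e}:\sigma_p(y)\langle u,x_t\rangle\ge0\}\big| .$$

Assumption 2 forces $x_t\neq0$. So the set $\{\langle u,x_t\rangle=0\}$ has volume zero in each version space, and the two values of $q_t^p$ sum to $1$.

**Definition 6 (level).** *For a convex body $V$ and $u\in V$, the Macbeath region of $u$ is $V[u]=V\cap(2u-V)$. An interior point $u$ has level $k\in\mathbb Z$ in $V$ if $2^k\le|V[u]|<2^{k+1}$.*

Below, $k$ ranges over the integers with $\rho^D/2<2^k\le3^D$. Let $\kappa\ge3$ be the absolute constant of Lemma 9, and set
$$n_k=\kappa^D\min\big\{2^{-k\frac{D-1}{D+1}},\,2^k\rho^{-D}\big\},\qquad m_k=\lceil\sqrt{n_k}\,\rceil,\qquad S=\sum_km_k .$$

A *$k$-epoch* is a maximal interval of rounds $t$ on which $\lfloor M_{t-1}/m_k\rfloor$ is constant. It contains at most $m_k$ mistakes. Let $\tau_k(t)$ be the first round of the $k$-epoch containing $t$. A point $u$ is a *$(p,e,k)$-candidate* in round $t$ if $B(u,\rho)\subseteq V_t^{p,e}$ and $u$ has level $k$ both in $V_t^{p,e}$ and in the snapshot $V_{\tau_k(t)}^{p,e}$.

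**Algorithm 2: Snapshot algorithm**

> **Parameters:** $\theta=(\rho/9)^{1/8}$ and $\epsilon=1/(4K^23^dS)$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Receive $x_t$. Call a label $c$ a *favorite* if $q_t^p(c)\ge1-\theta$ for all pairs $p\ni c$.
> 2. If there is no favorite, predict $\tilde y_t\sim\mathrm{unif}([K])$ and go to step 5. Otherwise let $c$ be the smallest favorite.
> 3. Raise an *alarm* if some $(p,e,k)$-candidate $u$ with $p\ni c$ has $\sigma_p(c)\langle u,x_t\rangle\le0$.
> 4. Without an alarm, predict $c$. With an alarm, predict uniformly with probability $\epsilon$, and predict $c$ otherwise.
> 5. If $\tilde y_t=y_t$, update the version spaces. Otherwise only increase the mistake count.

This algorithm satisfies Assumption 1. Its analysis begins with three geometric lemmas.

**Lemma 7.** *Under Assumption 2, for every pair $p$ there are $e_p$ and $u_p$ such that $B(u_p,\rho)\subseteq V_t^{p,e_p}$ for all $t\le T+1$, and $\sigma_p(y_t)\langle u_p,x_t\rangle>0$ whenever $y_t\in p$.*

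*Proof.* Let $p=\{i,j\}$ with $i<j$, and let $\hat u$ be the unit vector along $w_i-w_j$. If $w_i=w_j$, neither label occurs, and we take any unit vector. Since $\|w_i-w_j\|\le\sqrt2$, we have $\sigma_p(y_t)\langle\hat u,x_t\rangle\ge\gamma/\sqrt2>\rho$ whenever $y_t\in p$.

Choose $e_p$ with $\langle\hat u,e_p\rangle\ge\frac12$ and put $u_p=\hat u/\langle\hat u,e_p\rangle$. The same inequality holds for $u_p$, so no example cuts $B(u_p,\rho)$. Finally, $\|u_p-e_p\|\le\sqrt3<3-\rho$. $\square$

For a convex body $V\subset\mathbb R^D$, write
$$\mathrm{cap}(a,h)=\{z\in V:\langle a,z\rangle\le\min_{z'\in V}\langle a,z'\rangle+h\}.$$
Contracting toward a minimizer shows that $|\mathrm{cap}(a,\lambda h)|\le\lambda^D|\mathrm{cap}(a,h)|$ for $\lambda\ge1$.

**Lemma 8.** *For every interior point $u$ of $V$ there is a vector $a$ with $V[u]\subseteq\mathrm{cap}(a,1)$ and $|\mathrm{cap}(a,1)|\le4^D|V[u]|$.*

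*Proof.* By the Brunn–Minkowski inequality, $z\mapsto|V[z]|^{1/D}$ is concave on $V$. Hence there is $a\ne0$ such that $|V[z]|\le|V[u]|$ on $P=\{z\in V:\langle a,z-u\rangle\le0\}$. Parametrizing pairs of points of $P$ by their midpoint gives
$$|P|^2=2^D\int_P|P\cap(2z-P)|\,dz\le2^D|P|\,|V[u]| .$$
Scale $a$ so that $\langle a,u\rangle=\min_V\langle a,\cdot\rangle+\frac12$. Then $P=\mathrm{cap}(a,\frac12)$, so $|\mathrm{cap}(a,1)|\le2^D|P|\le4^D|V[u]|$. If $z\in V[u]$, then $2u-z\in V$, which gives $z\in\mathrm{cap}(a,1)$. $\square$

The next proof uses two classical inequalities. The Rogers–Shephard inequality [11] gives $|P-P|\le4^D|P|$ for every convex body $P$. The Bourgain–Milman inequality [5] gives $|Q|\,|Q^\circ|\ge c_0^D$ for every origin-symmetric convex body $Q$, where $Q^\circ$ is its polar and $c_0>0$ is an absolute constant.

**Lemma 9.** *Let $V$ be a convex body inside a ball of radius $3$ in $\mathbb R^D$, and let $v>0$. Suppose $u_1,\dots,u_n$ satisfy $B(u_i,\rho)\subseteq V$ and $|V[u_i]|\le2v$. Suppose also that there are pairwise disjoint sets $N_i\subseteq V[u_i]$ with $|N_i|\ge v/2$. Then, for an absolute constant $\kappa\ge3$,*
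$$n\le\kappa^D\min\big\{v^{-\frac{D-1}{D+1}},\ v\rho^{-D}\big\}.$$

*Proof.* Fix $g>0$. Call $i$ *deep* if $B(u_i,g)\subseteq V$, and *shallow* otherwise.

*Shallow indices.* Here $u_i$ is within distance $g$ of a supporting hyperplane, so $V[u_i]$ lies within $2g$ of the boundary of $V$. That part of $V$ has volume at most $2g$ times the surface area of $V$, hence at most $2gD3^{D-1}$. Therefore
$$\#\{\text{shallow }i\}\le4D3^{D-1}g/v.\tag{1}$$

*Deep indices.* Let $P_i=\mathrm{cap}(a_i,1)$ be the cap that Lemma 8 gives for $u_i$, so $|P_i|\le2\cdot4^Dv$. Put
$$Q_i=(P_i-P_i)^\circ,\qquad\Theta_i=2a_i+Q_i .$$
We have $a_i\in Q_i$. Since $B(u_i,g)\subseteq V[u_i]\subseteq P_i$, we also have $Q_i\subseteq B(0,1/(2g))$. Together with the two classical inequalities, this gives
$$\Theta_i\subseteq B\Big(0,\frac3{2g}\Big),\qquad|\Theta_i|\ge\frac{c_0^D}{2\cdot16^Dv}.$$

We next bound the overlap of the sets $\Theta_i$. Let $b=2a_i+\xi$ with $\xi\in Q_i$, and let $z_0$ minimize $\langle a_i,\cdot\rangle$ on $V$. For $z\in V$, write $h=\langle a_i,z-z_0\rangle\ge0$. The point $z_0+(z-z_0)/\max\{1,h\}$ lies in $P_i$, so $|\langle\xi,z-z_0\rangle|\le\max\{1,h\}$. Thus
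$$2h-\max\{1,h\}\le\langle b,z-z_0\rangle\le2h+\max\{1,h\}.$$
It follows that the minimum of $\langle b,z-z_0\rangle$ over $V$ lies in $[-1,0]$. This function is at most $3$ on $P_i$, and exceeds $4$ when $h>4$. Hence
$$N_i\subseteq P_i\subseteq\mathrm{cap}(b,4)\subseteq\mathrm{cap}(a_i,4).$$

The set $\mathrm{cap}(b,4)$ depends only on $b$. It has volume at most $2\cdot16^Dv$ and contains $N_i$ for every deep $i$ with $b\in\Theta_i$. So $b$ lies in at most $4\cdot16^D$ of the sets $\Theta_i$. Comparing volumes inside $B(0,3/(2g))$ yields
$$\#\{\text{deep }i\}\le8(384/c_0)^D\,v\,g^{-D}.\tag{2}$$

For the first bound of the lemma, add (1) and (2) with $g=v^{2/(D+1)}$. For the second, take $g=\rho$, so that every index is deep. $\square$

We now count mistakes under Assumption 2. They can occur in four types of rounds:

1. There is no favorite.
2. $c\ne y_t$ and there is an alarm.
3. $c\neq y_t$ and there is no alarm.
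4. $c=y_t$ and there is an alarm.

The type of a round is determined before its prediction is drawn. Let $M^{(j)}$ be the number of mistakes of type $j$ in the first $T$ rounds.

**Lemma 10.** *Let $\Lambda=K^2d\ln(9/\rho)$. Then $\mathbb E[M^{(1)}]\le K\Lambda/\theta$ and $\mathbb E[M^{(2)}]\le K\Lambda/(\epsilon\ln(1/\theta))$.*

*Proof.* By Lemma 7, $\rho^d\le Z_t^p\le9^d$. So the nonincreasing quantity $\sum_p\ln Z_t^p$ decreases by at most $\Lambda$ in total. A correct prediction multiplies $Z_t^p$ by $q_t^p(y_t)$ for each $p\ni y_t$.

In a round of type 1, some $q_t^p(y_t)$ is below $1-\theta$, and the prediction is correct with probability $1/K$. The expected decrease is at least $\theta/K$.

In a round of type 2, $q_t^{\{c,y_t\}}(y_t)\le\theta$, and the prediction is correct with probability $\epsilon/K$. The expected decrease is at least $(\epsilon/K)\ln(1/\theta)$.

Summing over rounds bounds the expected number of rounds of each type. $\square$

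**Lemma 11.** $M^{(3)}\le K^2S$.

*Proof.* Let $k_p(t)$ be the level of $u_p$ in $V_t^{p,e_p}$. It is nonincreasing in $t$, and by Lemma 7 it stays in the range of $k$. Charge a round $t$ of type 3 to $(p,k)$, where $p=\{c,y_t\}$ and $k=k_p(t)$.

Since $\sigma_p(c)\langle u_p,x_t\rangle<0$ and there was no alarm, $u_p$ is not a $(p,e_p,k)$-candidate. Thus $k_p(\tau_k(t))>k$. So $t$ lies in the same $k$-epoch as the first round at which $k_p(\cdot)\le k$. This one epoch contains at most $m_k$ mistakes. Now sum over $p$ and $k$. $\square$

**Lemma 12.** $\mathbb E[M^{(4)}]\le\frac12S+\frac12\mathbb E[M_T]$.

*Proof.* Let $Y$ be the number of correctly predicted rounds of type 4. A round of this type is a mistake with probability at most $\epsilon\le\frac12$, so $\mathbb E[M^{(4)}]\le2\epsilon\,\mathbb E[Y]$.

Charge each round $t$ counted by $Y$ to a triple $(p,e,k)$ with a candidate $u$ that raised the alarm. Define
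$$N_t=\{z\in V_t^{p,e}[u]:\sigma_p(y_t)\langle z,x_t\rangle<0\}.$$
The Macbeath region is symmetric about $u$, and $\sigma_p(y_t)\langle u,x_t\rangle\le0$. Hence $|N_t|\ge2^k/2$. Because the prediction was correct, $N_t\subseteq V_t^{p,e}\setminus V_{t+1}^{p,e}$. So the sets $N_t$ charged to one triple are disjoint.

Fix a triple and a $k$-epoch, and let $V$ be the snapshot at the start of the epoch. Every charged round in the epoch satisfies $B(u,\rho)\subseteq V$, $N_t\subseteq V[u]$ and $|V[u]|<2^{k+1}$. By Lemma 9 with $v=2^k$, there are at most $n_k\le m_k^2$ such rounds.

The number of $k$-epochs is at most $1+M_T/m_k$. Therefore
$$Y\le K^23^d\sum_km_k^2\Big(1+\frac{M_T}{m_k}\Big)\le K^23^dS\,(S+M_T).$$
The choice of $\epsilon$ completes the proof. $\square$

**Theorem 13.** *There is an absolute constant $C$ such that, for all $d\ge3$, all $T$, and every adaptive adversary satisfying Assumption 2, Algorithm 2 has*
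$$\mathbb E[M_T]\le K^5(C/\gamma)^{(d-2)/4}.$$

*Proof.* The two terms in $n_k$ agree at the real number $k_*=\log_2\rho^{(D+1)/2}$. Since $D\ge2$,
$$1\le n_k\le\kappa^D\rho^{-(D-1)/2}\,2^{-|k-k_*|/3}.$$
Summing a geometric series gives $S\le40\kappa^{D/2}\rho^{-(d-2)/4}$.

Our choice of $\theta$ gives $\Lambda/\ln(1/\theta)=8dK^2$ and $\Lambda/\theta\le8dK^2(9/\rho)^{1/4}$. Adding Lemmas 10–12, we obtain
$$\tfrac12\mathbb E[M_T]\le8dK^3(9/\rho)^{1/4}+32d\,3^dK^5S+K^2S+\tfrac12S .$$
Thus $\mathbb E[M_T]\le K^5C_1^d\rho^{-(d-2)/4}$ for an absolute constant $C_1$. The claim follows from $d\le3(d-2)$. $\square$

**Corollary 14.** *Fix $K$, $d\ge3$ and $\alpha>0$. For $\gamma\le1/48$ and $T\ge\gamma^{-\alpha}$, the minimax value of $\mathbb E[M_T]$ over counting algorithms under Assumption 2 is*
$$\Theta\big(\min\{\sqrt T,\ \gamma^{-(d-2)/4}\}\big).$$

*Proof.* By Theorems 3 and 13, only an $O(\sqrt T)$ upper bound remains. Run Algorithm 2 with the alarm always raised, $\epsilon=1/\sqrt T$ and $\theta=(\rho/9)^{\alpha/4}$. There are no rounds of type 3, and $\mathbb E[M^{(4)}]\le\sqrt T$. The proof of Lemma 10 is unchanged, and bounds the other mistakes by $O(\gamma^{-\alpha/4}\ln(1/\gamma)+\sqrt T)=O(\sqrt T)$. $\square$

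**Discussion.** Voting by volume, with a uniform guess when the vote is unclear, comes from Section 2 of [1]. Lemma 9 is a version of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [3, Theorem 4.2], and the idea of packing on the polar side is theirs. They treat fat bodies in constant dimension. We gave a proof because version spaces need not be fat and we need a constant of the form $\kappa^D$. The exponent $\frac{D-1}{D+1}$ appears in the cap coverings of Bárány and Larman [4], and the averaging in Lemma 8 is classical [12].

Algorithm 2 is not ignorant, so Theorem 13 gives no upper bound for that smaller class. We do not claim that it is computationally efficient, and we have not determined the optimal dependence on $K$.

## 3 Reweighting Algorithm: Arbitrary Hypothesis Classes

Stars govern counting algorithms beyond the linear case. In this section the following replaces Assumption 2.

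**Assumption 3 (realizability).** *A class $\mathcal H\subseteq[K]^{\mathcal X}$ with at least two members is known, and some $h^*\in\mathcal H$ satisfies $y_t=h^*(x_t)$ for all $t$.*

Let $s$ be the supremum of the sizes of stars with classifiers in $\mathcal H$. Let $\ell$ be the Littlestone dimension of $\mathcal H$ [10]. This is the supremum of the depths of complete binary trees, with a point at each internal node and two distinct labels on its outgoing edges, in which every path is realized by $\mathcal H$.

**Definition 15 (light points and suspects).** *Let $\pi$ be a distribution on a finite class $\mathcal G\subseteq\mathcal H$. Put $q(y|x)=\pi\{h:h(x)=y\}$, and let $c(x)$ be the smallest label maximizing $q(\cdot|x)$. A point $x$ is light if $1-q(c(x)|x)<1/(2Ks)$, and heavy otherwise. The set of suspects is*
$$U(\pi)=\{h\in\mathcal G:h(x)\ne c(x)\text{ for some light }x\in\mathcal X\}.$$

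**Algorithm 3: Reweighting the suspects**

> **Input:** a finite class $\mathcal H$. Set $\epsilon=1/(2K\sqrt s)$, $\eta=\epsilon/2$ and $\pi_1=\mathrm{unif}(\mathcal H)$.
>
> **for** $t=1,2,\dots$ **do**
> 1. If $x_t$ is light for $\pi_t$, predict $c(x_t)$. Otherwise predict each other label with probability $\epsilon$, and $c(x_t)$ with the remaining probability.
> 2. If $\tilde y_t=y_t$, let $\pi_{t+1}$ be $\pi_t$ conditioned on $h(x_t)=y_t$.
> 3. If $\tilde y_t\ne y_t$, multiply the weights on $U(\pi_t)$ by $1+\eta$ and normalize to get $\pi_{t+1}$.

Step 3 does not use $x_t$, so this is a counting algorithm.

**Lemma 16.** *If $s$ is finite, then $\pi(U(\pi))<\frac12$.*

*Proof.* Choose a minimal set of light points $x^1,\dots,x^r$ such that the sets $\{h\in\mathcal G:h(x^i)\ne c(x^i)\}$ cover $U(\pi)$. By minimality, each of these sets has a member that lies in no other. So the points sharing a value of $c(x^i)$ form a star, and $r\le Ks$. Each set has mass below $1/(2Ks)$. $\square$

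**Lemma 17.** *Against every adaptive adversary satisfying Assumption 3, Algorithm 3 has $\mathbb E[M_T]\le16K\sqrt s\ln|\mathcal H|$.*

*Proof.* Define
$$g_t=\begin{cases}-\ln q(y_t|x_t)&\text{if }\tilde y_t=y_t,\\ \eta/4&\text{if }\tilde y_t\ne y_t\text{ and }x_t\text{ is light},\\ -\eta/2&\text{if }\tilde y_t\ne y_t\text{ and }x_t\text{ is heavy}.\end{cases}$$
By Lemma 16, any mistake multiplies $\pi_t(h^*)$ by at least $1/(1+\eta/2)\ge e^{-\eta/2}$. A mistake on a light point implies $h^*\in U(\pi_t)$, and the factor is then at least $(1+\eta)/(1+\eta/2)\ge e^{\eta/4}$. So $g_t\le\ln\pi_{t+1}(h^*)-\ln\pi_t(h^*)$ in every case, and $\sum_tg_t\le\ln|\mathcal H|$.

Condition on the past and on $(x_t,y_t)$, and let $\mu$ be the probability of a mistake. We claim that the conditional mean of $g_t$ is at least $\eta\mu/4$.

- If $x_t$ is light, this is immediate.
- If $x_t$ is heavy and $y_t\ne c(x_t)$, then $q(y_t|x_t)\le\frac12$. The mean is at least $\epsilon\ln2-\eta/2\ge\eta/4$.
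- If $x_t$ is heavy and $y_t=c(x_t)$, then $\mu\le K\epsilon\le\frac12$. The mean is at least $\frac1{4Ks}-\frac{\eta\mu}2$. This suffices because $\frac1{4Ks}=2K\epsilon\eta\ge2\eta\mu$.

Summing over $t$ gives $\frac\eta4\mathbb E[M_T]\le\ln|\mathcal H|$. $\square$

**Theorem 18.** *Let $\mathrm{opt}(\mathcal H)$ be the infimum over counting algorithms of the supremum of $\mathbb E[M_T]$ over all $T$ and all adversaries satisfying Assumption 3. Then*
$$\max\Big\{\frac{\sqrt s}{60},\frac\ell2\Big\}\le\mathrm{opt}(\mathcal H)\le16K\sqrt s\,\ln|\mathcal H|\le16K\sqrt s\;\ell\,\ln(2K^2s).$$

*Proof.* A random path in a tree of depth $\ell$ forces $\ell/2$ expected mistakes, even with full feedback. As $\ell\ge1$, this also gives the bound $\sqrt s/60$ when $s<4$. For $s\ge4$, use Lemma 2 with $m=\lfloor s/4\rfloor\ge s/8$. If $s$ or $\ell$ is infinite, the same arguments show that $\mathrm{opt}(\mathcal H)$ is infinite.

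Suppose both are finite. By Lemma 17, it suffices to prove $|\mathcal H|\le(2K^2s)^\ell$. Let $\mathcal G\subseteq\mathcal H$ be finite with at least two members, and let $\pi$ be uniform on it. If every point were light, at most one member would lie outside $U(\pi)$, contradicting Lemma 16.

At a heavy point, the two most frequent labels each have frequency at least $1/(2K^2s)$. One of the two corresponding subclasses has smaller Littlestone dimension than $\mathcal G$. Induction on this dimension gives $|\mathcal G|\le(2K^2s)^\ell$ for every finite $\mathcal G$, and hence for $\mathcal H$. $\square$

**Corollary 19.** *Let $d=2$ and fix $K$. Under Assumption 2 and over an unbounded horizon, the optimal expected number of mistakes of a counting algorithm is $\Theta(\log(1/\gamma))$ as $\gamma\to0$.*

*Proof.* Rounding the coordinates of the $w_i$ to multiples of $\gamma/4$ changes each score by less than $\gamma/2$. So the data are realizable by a known class of at most $(17/\gamma)^{2K}$ linear classifiers on $\mathbb R^2\setminus\{0\}$, with ties broken toward the smaller label.

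Each decision region is closed under positive combinations. Among any five nonzero vectors in the plane, one is a positive combination of at most two others. Hence $s\le4$, and Lemma 17 gives the bound $64K^2\ln(17/\gamma)$.

Conversely, one can space $\Omega(1/\gamma)$ points on a quarter circle so that every threshold labeling has margin $\gamma$. These labelings have Littlestone dimension $\Omega(\log(1/\gamma))$. $\square$

**Discussion.** Hanneke [6] showed for binary classes that finite star number and finite Littlestone dimension force a finite class, with quantitative bounds. The cardinality step in Theorem 18 is a multiclass form of that observation. The new part of the theorem is the role of $\sqrt s$, which determines $\mathrm{opt}(\mathcal H)$ within a factor $O(K\log|\mathcal H|)$.

Counting errors can help exponentially. For thresholds on $N$ points, the adversary of [1], presenting the points in order, forces $\Omega(\sqrt N)$ mistakes on an ignorant algorithm. Here $s=1$, so Algorithm 3 makes $O(\log N)$.
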